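\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\hd}{\mathcal{H}}
\newcommand{\restr}{\,\llcorner\,}
\newcommand{\capa}{\operatorname{cap}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{Which branched transportation problems have a phase field model?\\
A characterization in three and more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the branched transportation energies in $\R^d$, $d\geq3$, that are $\Gamma$-limits of a Dirichlet term plus a potential of the flux.
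They are exactly those whose cost for carrying a flux $w$ is, in each direction, an infimum of functions $aw^{(d-3)/(d-1)}+bw$ with $a,b\geq0$.
In three dimensions these are all concave costs, isotropic or not, including urban planning.
From dimension four on, no choice of potentials approximates urban planning.
The construction forces a swirl of very small amplitude around each branch, which acts as a hidden order parameter.
For a class of smooth radial potentials in three dimensions we also show that a differentiable cost determines the potential uniquely and stably, through a linear program.
\end{abstract}

\section{Introduction}

Throughout we fix a dimension $d\geq3$ and abbreviate
\begin{equation*}
k=d-1,\qquad \alpha=1-\frac pk\qquad\text{for an exponent }1<p\leq k\,.
\end{equation*}
The case of main interest is $p=2$. This article is about the following question.

\begin{problem}[Inverse problem in dimension $d$]\label{pbm:main}
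Let $\tau(w,\theta)$ be the cost per unit length for carrying a flux $w$ in direction $\theta$.
Find numbers $\kappa_n>0$ and Borel functions $c_n:\R^d\to[0,\infty)$ with $c_n(0)=0$ such that the energies
\begin{equation}\label{eqn:energy}
E_n[\sigma]=\int_{\R^d}\kappa_n|\nabla\sigma|^p+c_n(\sigma)\,\d x,
\qquad\sigma\in W^{1,p}_{\mathrm{loc}}\cap L^1(\R^d;\R^d),
\end{equation}
approximate the branched transportation energy $E^\tau$ in the sense of Definition~\ref{def:approximation} below.
\end{problem}

Energies of this form were introduced by Oudet and Santambrogio \cite{OS} for power costs in the plane.
The divergence constraint was added in \cite{Mo}, and higher dimensions are discussed in \cite[\S1.3]{MP}.
Wirth \cite{Wi} posed the inverse problem for the cross-sections of planar branches.
He proved that potentials depending on $|\sigma|$ (we call them \emph{radial}) induce exactly the continuous concave costs, and he reduced the search for the potential to a linear deconvolution.

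Those arguments need one-dimensional cross-sections, and the conclusion itself changes for $d\geq3$.
Monteil and Pegon \cite[Prop.\,2.8]{MP} show, under their hypotheses on the Lagrangian, that the cost induced by a scalar profile in two or more dimensions is strictly concave beyond an initial linear piece.
This excludes even the urban planning cost, a minimum of two affine functions.
They leave the inverse problem open.
Other models use auxiliary fields besides $\sigma$: piecewise affine costs in the plane are treated in \cite{FRW}, and a one-parameter family of costs in any dimension in \cite{CFM}.

We solve Problem~\ref{pbm:main}. The answer is expressed by the following notion.

\begin{definition}[Transport cost, $\alpha$-concavity]
A \emph{transport cost} is a continuous $\tau:[0,\infty)\times S^{d-1}\to[0,\infty)$ which vanishes for $w=0$, is nondecreasing in $w$ and even in $\theta$, and satisfies
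$\bar\tau(w):=\max_{\theta'}\tau(w,\theta')\leq C_0\tau(w,\theta)$ for some constant $C_0$.
It is \emph{$\alpha$-concave} if each $\tau(\cdot,\theta)$ is on $(0,\infty)$ an infimum of functions $w\mapsto aw^\alpha+bw$ with $a,b\geq0$.
Equivalently, $w^{-\alpha}\tau(w,\theta)$ is a concave function of $w^{1-\alpha}$.
\end{definition}

For $\alpha=0$ this is ordinary concavity. Our main results are the following.
\begin{itemize}
\item
Problem~\ref{pbm:main} has a solution for every $\alpha$-concave transport cost, isotropic or not, and the minimal energies converge (Theorem~\ref{thm:existence}).
\item
Conversely, $\alpha$-concavity is necessary, whatever $\kappa_n$ and $c_n$ are (Theorem~\ref{thm:necessity}).
Here $\tau$ is assumed to be unchanged by relaxation, which holds for all isotropic subadditive costs.
Thus \emph{in $\R^3$ a Dirichlet term and a potential can approximate precisely the concave costs}.
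In $\R^d$ the same is true for $p=d-1$, while for $p<d-1$ urban planning cannot be approximated.
\item
For $d=3$ and $p=2$ we also identify radial potentials from their cost.
If $c$ belongs to a class of concave functions containing the potentials $\phi^\beta$, $0<\beta<1$, of \cite{OS}, and if the cost $\tau_c$ of its cross-sections is differentiable, then
\begin{equation}\label{eqn:LP}
\int_0^M\frac{c(\phi)}\phi\,\d\phi=\min\left\{\int_0^M\frac{\tilde c(\phi)}\phi\,\d\phi\,\middle|\,\tau_{\tilde c}\geq\tau_c\right\}\qquad\text{for all }M>0
\end{equation}
(Theorem~\ref{thm:LP}).
This is a linear program in $\tilde c$. It takes the place of the deconvolution in \cite{Wi} and implies uniqueness and stability.
\end{itemize}

The potentials of the first result depend on the direction of $\sigma$ even for isotropic $\tau$.
They are discontinuous, and their structure becomes finer with $n$, so they are not rescalings of a single function.
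They settle what the ansatz \eqref{eqn:energy} can express; we make no claim about their numerical efficiency.

The rest of the introduction fixes the setting and explains the construction.
Section~\ref{sec:examples} contains examples and two lemmas on networks.
Sections~\ref{sec:existence} and~\ref{sec:obtainable} prove the two halves of the characterization.
Sections~\ref{sec:profiles} and~\ref{sec:LP} are independent of them and prove \eqref{eqn:LP}.

\paragraph{Branched transportation.}
A \emph{network} $G$ is a finite family of oriented segments $e$, which may overlap, with weights $w_e\geq0$, directions $\theta_e$ and lengths $\ell_e$. Its flux and cost are
\begin{equation*}
\sigma_G=\sum_ew_e\theta_e\,\hd^1\restr e\,,\qquad C^\tau(G)=\sum_e\tau(w_e,\theta_e)\ell_e\,.
\end{equation*}
For a finite vector measure $\sigma$ we write $\|\sigma\|$ for its total variation and
\begin{equation*}
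\F(\sigma)=\sup\left\{\int\omega\cdot\d\sigma\,\middle|\,\omega\in C_c^\infty(\R^d;\R^d),\ |\omega|\leq1,\ |\d\omega|\leq1\right\}\leq\|\sigma\|
\end{equation*}
for its flat norm, where $|\d\omega|$ is the operator norm of $D\omega-D\omega^T$.
The branched transportation energy is the relaxation
\begin{equation*}
E^\tau[\sigma]=\inf\left\{\liminf_{i\to\infty}C^\tau(G_i)\,\middle|\,\F(\sigma_{G_i}-\sigma)\to0\right\}.
\end{equation*}
It is subadditive and lower semi-continuous with respect to $\F$.
We call $\tau$ \emph{effective} if $E^\tau[\sigma_G]=C^\tau(G)$ whenever the edges of $G$ do not overlap.
Isotropic subadditive costs are effective \cite{CDMS}, and for them $E^\tau$ is the usual generalized branched transport cost \cite[Thm.\,5]{MW}.
An anisotropic model is studied in \cite{BM}.

A \emph{mass flux} is a compactly supported finite vector measure whose divergence is a finite measure.
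A \emph{source} is a finitely supported signed measure of total mass zero.

\paragraph{Phase field approximation.}
As usual, the sources are mollified and the divergence constraint is imposed exactly.

\begin{definition}[Approximation]\label{def:approximation}
The energies $E_n$ \emph{approximate} $E^\tau$ if there are smooth probability densities $\rho_n$, with supports shrinking to $\{0\}$, such that the following holds for every source $\mu$ and every mass flux $\sigma$ with $\div\sigma=\mu$.
\begin{enumerate}
\item[(i)] If $\div\sigma_n=\mu*\rho_n$ and $\F(\sigma_n-\sigma)\to0$, then $\liminf_nE_n[\sigma_n]\geq E^\tau[\sigma]$.
\item[(ii)] There is such a sequence with $\limsup_nE_n[\sigma_n]\leq E^\tau[\sigma]$.
\end{enumerate}
\end{definition}

\paragraph{Scaling and swirl.}
Dilate the cross-section of a branch so that its flux is multiplied by $s$.
The gradient energy per unit length is then multiplied by $s^\alpha$ and the potential energy by $s$.
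This is the origin of $\alpha$-concavity.
The point of this article is that there is no other obstruction.

To obtain the cost $aw^\alpha+bw$, we let the flux run with unit speed through a core of cross-section $w$, at potential cost $bw$.
The $p$-capacity of the core is essentially a multiple of $w^\alpha$.
So we would like to charge the gradient energy of a function which drops from $1$ to $0$ across a very wide sleeve around the core, much as the auxiliary fields of \cite{CFM,FRW} do.
This function cannot be $|\sigma|$, since the sleeve would then carry most of the flux.
The sleeve must have a tiny amplitude and yet a prescribed gradient energy.

A very short segment has arbitrarily long zigzag paths in its neighbourhood, an observation familiar from the corrugations of Nash \cite{Na}.
We therefore let the potential confine $\sigma$ to a thin corrugated tube around the ray $\R_+\theta$.
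While the axial velocity grows from $\eta$ to $2\eta$, the transversal velocity has to oscillate many times.
Oscillations across the level sets of the axial velocity would violate the divergence constraint.
For $d\geq3$, however, they can be realized as a swirl around the branch, which is divergence-free.
We use one tube for each member of a large finite family of triples $(\theta,a,b)$.

\section{Examples and approximation by special networks}\label{sec:examples}

\begin{example}[Classical branched transport]
The cost $w^\gamma$, $0<\gamma\leq1$, is $\alpha$-concave if and only if $\gamma\geq\alpha$.
For $p=2$ it can thus be approximated if and only if $\gamma\geq\frac{d-3}{d-1}$.
In $\R^3$ every exponent occurs.
With $p=2$, the radial power potentials of \cite[\S5.3]{MP} reach $\gamma>\frac{2d-4}{2d-1}$, that is, $\gamma>\frac25$ in $\R^3$.
\end{example}

\begin{example}[Urban planning]
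Let $\tau(w)=\min\{b_0w,a+bw\}$ with $b_0>b\geq0$ and $a>0$ (see \cite{BW}).
It is concave, so it can be approximated for $p=d-1$, in particular with a Dirichlet term in $\R^3$.
This includes $\min\{w,1\}$, which encodes the Steiner problem when one terminal sends a unit mass to each of the others.
If $\alpha>0$ and $v=w^{1-\alpha}$ is large, then $w^{-\alpha}\tau(w)=av^{-\alpha/(1-\alpha)}+bv$ is strictly convex in $v$.
Hence, for $d\geq4$, no Dirichlet term with potential approximates this cost.
\end{example}

In the rest of this section and in the next one, $\tau$ is an $\alpha$-concave transport cost.
For a compactly supported signed measure $\nu$ of total mass zero, let $W(\nu)$ be the $1$-Wasserstein distance between its positive and negative parts.
Testing with gradients and using Kantorovich duality gives $W(\div\sigma)\leq\F(\sigma)$.
The next lemma allows us to prescribe the divergence of approximating networks.
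For isotropic costs, results of this kind are proved in \cite{CFM2,MW}.

\begin{lemma}[Restoring the source]\label{thm:source}
Given a source $\mu$ and $M,\eta>0$, there is $\delta>0$ with the following property.
For each network $G$ with $C^\tau(G)\leq M$ and $W(\div\sigma_G-\mu)\leq\delta$ there is a network $G'$ with
\begin{equation*}
\div\sigma_{G'}=\mu\,,\qquad C^\tau(G')\leq C^\tau(G)+\eta\,,\qquad\|\sigma_{G'}-\sigma_G\|\leq\eta\,.
\end{equation*}
\end{lemma}
\begin{proof}
The quotient $\bar\tau(w)/w$ is nonincreasing.
If it is bounded, we simply add to $G$ the segments of an optimal transport plan for $\mu-\div\sigma_G$.

Otherwise, for any $r\in\N$ we can choose arbitrarily small $q_1>\dots>q_r>0$ with
\begin{equation*}
\bar\tau(q_1)\geq q_1\,,\qquad\bar\tau(q_{i+1})\leq\tfrac12\bar\tau(q_i)\,,\qquad\frac{\bar\tau(q_{i+1})}{q_{i+1}}\geq2\frac{\bar\tau(q_i)}{q_i}\,.
\end{equation*}
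Summing separately over $q_i\leq w$ and $q_i>w$ gives $\sum_i\min\{w,q_i\}\bar\tau(q_i)/q_i\leq4\bar\tau(w)$.
Hence some $q\in\{q_1,\dots,q_r\}$ satisfies
\begin{equation*}
\frac{\bar\tau(q)}q\sum_{e\in G}\min\{w_e,q\}\ell_e\leq\frac{4C_0M}r\,.
\end{equation*}
Fix a network $G_0$ with divergence $\mu$, and let $\ell_0$ be its total length.
Round all weights of $G$ and $G_0$ down to multiples of $q$, obtaining $\hat G$ and $\hat G_0$.
The atoms of $\nu=\div(\sigma_{\hat G_0}-\sigma_{\hat G})$ are multiples of $q$, and
\begin{equation*}
\frac{\bar\tau(q)}qW(\nu)\leq\frac{\bar\tau(q)}q\Big(\delta+q\ell_0+\sum_{e\in G}\min\{w_e,q\}\ell_e\Big)
\leq\delta\frac{\bar\tau(q_r)}{q_r}+\bar\tau(q_1)\ell_0+\frac{4C_0M}r=:s\,.
\end{equation*}
By Birkhoff's theorem, some optimal plan for $\nu$ is a matching.
It yields a network $G_1$ with divergence $\nu$, weights $q$ and total length $W(\nu)/q$.

Let $G'$ consist of $\hat G$, $G_1$, and the edges of $G_0$ with the weights lost in rounding.
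Then $\div\sigma_{G'}=\mu$, $C^\tau(G')\leq C^\tau(G)+2s$ and $\|\sigma_{G'}-\sigma_G\|\leq3s$.
Choosing first $r$, then the $q_i$, then $\delta$, we achieve $3s\leq\eta$.
\end{proof}

We now fix a dense sequence $(w_j,\theta_j)$ in $(0,\infty)\times S^{d-1}$ such that no two $\theta_j$ are parallel.
By $\alpha$-concavity there are $a_j,b_j>0$ with
\begin{equation}\label{eqn:majorants}
g_j(w):=a_jw^\alpha+b_jw\geq\tau(w,\theta_j)\quad\text{for all }w>0\,,\qquad g_j(w_j)\leq\tau(w_j,\theta_j)+\tfrac1j\,.
\end{equation}
A network is \emph{adapted} if its weights are positive and each edge has a direction $\theta_{j(e)}$, with different indices for different edges.
For such a network set $C^*(G)=\sum_eg_{j(e)}(w_e)\ell_e$.

\begin{lemma}[Density of adapted networks]\label{thm:adapted}
For every network $G$ and $\eta>0$ there is an adapted network $G'$ with the same divergence, $\F(\sigma_{G'}-\sigma_G)\leq\eta$ and $C^*(G')\leq C^\tau(G)+\eta$.
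\end{lemma}
\begin{proof}
We replace the edges of positive weight one after the other.
Consider an edge with data $w,\theta,\ell$.
Pick unused indices $j_0,\dots,j_d$ whose directions positively span $\R^d$.
Then pick a large unused $j$ with $(w_j,\theta_j)$ close to $(w,\theta)$, and write
$\ell\theta=\ell\theta_j+\sum_it_i\theta_{j_i}$ with $0\leq t_i\leq C|\theta-\theta_j|$.
Replace the edge by the corresponding polygonal path of weight $w$.
As $(w_j,\theta_j)\to(w,\theta)$, the path converges to the edge in the flat norm.
The upper limit of its cost is at most $\tau(w,\theta)\ell$, by \eqref{eqn:majorants} and $g_j(w)\leq\max\{1,w/w_j\}g_j(w_j)$.
\end{proof}

\section{Existence of phase field costs}\label{sec:existence}

The existence result, Theorem~\ref{thm:existence}, rests on two auxiliary estimates.
The first is the homotopy formula for currents \cite[4.1.9]{Fe}.

\begin{lemma}[Homotopy estimate]\label{thm:homotopy}
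Let $P:\R^d\to\R^d$ be $L$-Lipschitz with $L\geq1$ and $|P(x)-x|\leq R$.
If $\sigma$ and $\div\sigma$ are integrable and $\omega\in C_c^\infty(\R^d;\R^d)$ satisfies $|\omega|\leq1$, $|\d\omega|\leq\varepsilon$, then
\begin{equation*}
\left|\int\omega(P)\cdot DP\,\sigma-\omega\cdot\sigma\,\d x\right|\leq R\|\div\sigma\|+\varepsilon RL\|\sigma\|\,.
\end{equation*}
\end{lemma}
\begin{proof}
Let $P_s(x)=x+s(P(x)-x)$ and $\Theta(x)=\int_0^1\omega(P_s(x))\cdot(P(x)-x)\,\d s$.
The function $\Theta$ is Lipschitz, has compact support, and satisfies $|\Theta|\leq R$.
Differentiating $\omega(P_s)\cdot DP_s\,\sigma$ in $s$ shows that the integrand in the claim equals
$\nabla\Theta\cdot\sigma+\int_0^1\d\omega(P_s)(P(x)-x,DP_s\,\sigma)\,\d s$ almost everywhere.
Now integrate the first term by parts.
\end{proof}

Let $I(v)=k|B_1|^{1/k}v^{1-1/k}$ be the perimeter of a ball of volume $v$ in $\R^k$, and let $p'=\frac p{p-1}$.
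The $p$-capacity of a ball of volume $v_0$ inside a concentric ball of volume $v_1>v_0$ is
\begin{equation*}
\capa(v_0,v_1)=\Big(\int_{v_0}^{v_1}I(v)^{-p'}\,\d v\Big)^{1-p}=v_0^\alpha\,\gamma\Big(\frac{v_1}{v_0}\Big)\,,\qquad\gamma(L):=\capa(1,L)\,.
\end{equation*}
For $p<k$ the function $\gamma$ has a positive limit at infinity, and for $p=k$ it is a multiple of $(\log L)^{1-k}$. In both cases
\begin{equation}\label{eqn:slow}
\gamma(sL)/\gamma(L)\to1\quad\text{as }L\to\infty\,,\qquad\text{for each }s>0\,.
\end{equation}
We need the classical isocapacitary inequality (see \cite{Ma}) in a version which tolerates an exceptional set.

\begin{lemma}[Capacity estimate]\label{thm:capacity}
Let $u\in W^{1,p}(\R^k;[0,1])$ satisfy $|\{u=1\}|\geq v_0$ and $|\{u>0\}|\leq v_1$, where $0<v_0<v_1$. For each measurable $B\subset\R^k$,
\begin{equation*}
1\leq\Big(\frac1{\capa(v_0,v_1)}\int_{\R^k\setminus B}|\nabla u|^p\,\d y\Big)^{1/p}+\frac1{I(v_0)}\int_B|\nabla u|\,\d y\,.
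\end{equation*}
\end{lemma}
\begin{proof}
Set $V(s)=|\{u>s\}|$, which lies in $[v_0,v_1]$ for $0<s<1$.
Let $Y$ be the set $\{0<u<1\}$ without the countably many level sets of positive measure.
Then $\nabla u=0$ almost everywhere outside $Y$.
The isoperimetric inequality and the coarea formula give
\begin{equation*}
1\leq\int_0^1\frac{\operatorname{Per}\{u>s\}}{I(V(s))}\,\d s=\int_Y\frac{|\nabla u|}{I(V(u))}\,\d y\,.
\end{equation*}
The decreasing rearrangement $u^*$ satisfies $V(u^*(v))=v$ whenever $\{u=u^*(v)\}$ is a nullset.
Therefore $\int_YI(V(u))^{-p'}\,\d y\leq\int_{v_0}^{v_1}I(v)^{-p'}\,\d v$.
We conclude by H\"older's inequality on $Y\setminus B$ and by $I(V(u))\geq I(v_0)$ on $Y\cap B$.
\end{proof}

\paragraph{Construction of the potential.}
Fix $J\in\N$ and $\delta\in(0,\frac12)$. We use the triples $(\theta_j,a_j,b_j)$ with $j\leq J$.
By \eqref{eqn:slow} we may choose $\lambda\in(0,\delta)$ with $\gamma(\delta/\lambda)\leq(1+\delta)\gamma(1/(\delta\lambda))$. Set
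\begin{equation}\label{eqn:parameters}
A_j=\frac{a_j}{\gamma(1/(\delta\lambda))}\,,\qquad\nu=\delta\lambda\,,\qquad\eta=\frac{\delta\nu\lambda}3\,.
\end{equation}
Next we fix a radial, nonincreasing Lipschitz function $m_0$ on $\R^k$. We describe it in terms of the volume $v=|B_{|y|}|$.
\begin{itemize}
\item It equals $1$ for $v\leq1$ and decreases to $2\eta$ on $1\leq v\leq1+\delta$.
\item On $1+\delta\leq v\leq(1+\delta)\delta/\lambda$ it equals $\eta(1+u_0)$, where $u_0$ is the $p$-capacitary potential of this shell.
\item It then decreases from $\eta$ to $0$ and vanishes for $v\geq2\delta/\lambda$.
\end{itemize}
Choose $\kappa>0$ so small that $\kappa\int|\nabla m_0|^p\,\d y\leq\delta a_j$ and $\kappa\eta^p<A_j$ for all $j\leq J$. Define slopes $N_j>0$ by
\begin{equation}\label{eqn:slope}
\kappa\,\eta^p(1+N_j^2)^{p/2}=A_j\,.
\end{equation}
Let $s_j:[0,1]\to[0,\bar s]$ be a continuous sawtooth function with finitely many teeth, which has slopes $\pm N_j$ on $[\eta,2\eta]$ and vanishes elsewhere.
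Such a function exists for every $\bar s>0$.
The corrugated tubes are the compact sets
\begin{equation*}
K_j=\left\{m\theta_j+\xi\,\middle|\,0\leq m\leq1,\ \xi\perp\theta_j,\ |\xi|=s_j(m)\right\},\qquad K=K_1\cup\dots\cup K_J\,.
\end{equation*}
Fix smooth $0$-homogeneous functions $\chi_j:\R^d\setminus\{0\}\to[0,1]$ with disjoint supports and $\chi_j=1$ near $\theta_j$.
We always take $\bar s\leq\eta$ so small that $\chi_j=1$ on $K_j\setminus\{0\}$.
In particular, the tubes meet only in $0$.
For $\Lambda\geq J\lambda+\max_jb_j$ define
\begin{equation}\label{eqn:potential}
c(\xi)=\begin{cases}
0&\text{if }\xi=0,\\
\lambda+b_j\,\xi\cdot\theta_j&\text{if }\xi\in K_j\setminus\{0\},\\
\Lambda(1+|\xi|)&\text{if }\xi\notin K.
\end{cases}
\end{equation}
This function is lower semi-continuous and locally bounded. The associated energies are
\begin{equation*}
F_\varepsilon[\sigma]=\int_{\R^d}\kappa\,\varepsilon^{pd-k}|\nabla\sigma|^p+\varepsilon^{-k}c(\varepsilon^k\sigma)\,\d x\,.
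\end{equation*}
For $\sigma^\varepsilon(x)=\varepsilon^{-k}\sigma(x/\varepsilon)$ we have
\begin{equation}\label{eqn:rescaling}
F_\varepsilon[\sigma^\varepsilon]=\varepsilon F_1[\sigma]\,,\qquad\|\div\sigma^\varepsilon\|=\|\div\sigma\|\,,\qquad\int\omega\cdot\sigma^\varepsilon\,\d x=\varepsilon\int\omega(\varepsilon x)\cdot\sigma(x)\,\d x\,.
\end{equation}
On networks, this rescaling keeps the weights and multiplies the lengths by $\varepsilon$.
The remaining parameters will be chosen in the order $\Lambda$, $\bar s$, $\varepsilon$.

The first estimate converts an arbitrary phase field into a flux on lines of almost the same cost.

\begin{lemma}[From phase fields to fluxes on lines]\label{thm:lower}
There are $\Lambda$ and $\varepsilon_0>0$, independent of $\bar s$ and of the choice of the $s_j$, with the following property.
If $\varepsilon\leq\varepsilon_0$, $F_\varepsilon[\sigma]<\infty$ and $\|\div\sigma\|<\infty$, then some finite vector measure $T$ satisfies
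\begin{equation*}
E^\tau[T]\leq(1+\delta)F_\varepsilon[\sigma]\,,\qquad\F(\sigma-T)\leq(k+3)\delta F_\varepsilon[\sigma]+\delta\|\div\sigma\|\,.
\end{equation*}
\end{lemma}
\begin{proof}
We work with $F_1$ and rescale at the end.
Fix $H$ so large that $A_j(2/(\nu H))^p\leq\lambda$ for all $j$.
Constants $C$ may depend on $H$ and on all data fixed above except $\Lambda$, $\bar s$ and the $s_j$.
By $o(1)$ we denote numbers which tend to $0$ as $\Lambda\to\infty$ and do not depend on $\sigma$, $\bar s$ or the $s_j$.

\emph{Step\,1.} We split the field according to the tubes.
Let $f=\kappa|\nabla\sigma|^p+c(\sigma)$ and
\begin{equation*}
S_j=\{\sigma\in K_j\setminus\{0\}\}\,,\qquad B=\{\sigma\notin K\}\,,\qquad f_j=f\,(\mathbf1_{S_j}+\tfrac1J\mathbf1_B)\,.
\end{equation*}
Then $\sum_jf_j\leq f$, and $f_j\geq\lambda$ on $S_j\cup B$.
On $B$, Young's inequality gives $\kappa^{1/p}\Lambda^{1/p'}|\nabla\sigma|\leq f$, hence
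\begin{equation}\label{eqn:badSet}
1+|\sigma|+|\nabla\sigma|\leq o(1)f_j\qquad\text{on }B\,.
\end{equation}
Set $\sigma_j=\chi_j(\sigma)\sigma$, which is a Lipschitz function of $\sigma$.
It equals $\sigma$ on $S_j$ and vanishes outside $S_j\cup B$.
Two Sobolev functions have the same gradient almost everywhere on the set where they agree. Thus
\begin{equation}\label{eqn:pieces}
\Big\|\sigma-\sum_j\sigma_j\Big\|\leq o(1)F_1[\sigma]\,,\qquad|\sigma_j|\leq Cf_j\,,\qquad|\div\sigma_j|\leq|\div\sigma|+o(1)f_j\,.
\end{equation}

Now fix $j$. Define the core velocity and the hidden order parameter by
\begin{equation*}
m=(\sigma\cdot\theta_j)\,\mathbf1_{S_j\cap\{\sigma\cdot\theta_j\geq2\eta\}}\,,\qquad
\varphi=\min\left\{1,\max\left\{0,\frac{\sigma_j\cdot\theta_j}\eta-1\right\}\right\}.
\end{equation*}
We have $0\leq m\leq1$, and $\varphi=1$ wherever $m>0$.
On $S_j$ we have $|\sigma_j-m\theta_j|\leq3\eta$. By \eqref{eqn:parameters} and \eqref{eqn:badSet}, for large $\Lambda$,
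\begin{equation}\label{eqn:axial}
|\sigma_j-m\theta_j|\leq\delta\nu f_j\qquad\text{almost everywhere.}
\end{equation}
On $S_j$ the component of $\sigma$ orthogonal to $\theta_j$ has length $s_j(\sigma\cdot\theta_j)$.
Consequently $|\nabla\sigma|^2\geq(1+N_j^2)\eta^2|\nabla\varphi|^2$ almost everywhere on $S_j$, and \eqref{eqn:slope} yields
\begin{equation}\label{eqn:hidden}
f_j\geq A_j|\nabla\varphi|^p+\lambda+b_jm\qquad\text{almost everywhere on }S_j\,.
\end{equation}

\emph{Step\,2.} We estimate the energy in the cells of a cross-section.
Use coordinates $x=(y,t)\in\R^k\times\R$ with $t=x\cdot\theta_j$.
Tile $\R^k$ by cubes $Q$ of side $H$ with centres $y_Q$, and let $Q'$ be the concentric cube of side $(1-\nu)H$.
Averaging over translations of the grid and using $m\leq f_j/\lambda$, we may assume
\begin{equation}\label{eqn:buffer}
\int_{(\R^k\setminus\bigcup Q')\times\R}m\,\d x\leq k\nu\int m\,\d x\leq k\delta\int f_j\,\d x\,.
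\end{equation}
Set $w_Q(t)=\int_{Q'}m(y,t)\,\d y$ and $f_Q(t)=\int_Qf_j(y,t)\,\d y$. Call $(Q,t)$ \emph{good} if $w_Q(t)>\delta f_Q(t)$.
We claim that for almost every $t$ and every good $(Q,t)$,
\begin{equation}\label{eqn:cell}
w_Q(t)\geq1/C\qquad\text{and}\qquad g_j(w_Q(t))\leq(1+o(1))f_Q(t)\,.
\end{equation}

To prove this, write $w=w_Q(t)$, drop the argument $t$, and identify sets with their slices.
Let $\zeta:\R^k\to[0,1]$ equal $1$ on $Q'$ and $0$ outside $Q$, with $|\nabla\zeta|\leq2/(\nu H)$.
The function $u=\min\{\varphi(\cdot,t),\zeta\}$ vanishes outside $Q\cap(S_j\cup B)$, and
\begin{equation*}
|\{u=1\}|\geq w\,,\qquad|\{u>0\}|\leq\frac{f_Q}\lambda\leq\frac w{\delta\lambda}\,.
\end{equation*}
Let $D=A_j\int_{Q\setminus B}|\nabla u|^p\,\d y$.
The choice of $H$ gives $A_j|\nabla u|^p\leq A_j|\nabla\varphi|^p+\lambda$. So \eqref{eqn:hidden} and \eqref{eqn:badSet} imply
\begin{equation}\label{eqn:cellEnergy}
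D+b_jw\leq f_Q\,,\qquad\int_B|\nabla u|\,\d y\leq o(1)f_Q\,.
\end{equation}
By the isoperimetric and H\"older inequalities,
\begin{equation*}
I(w)\leq\int|\nabla u|\,\d y\leq\Big(\frac{f_Q}{A_j}\Big)^{1/p}\Big(\frac{f_Q}\lambda\Big)^{1/p'}+o(1)f_Q\leq Cw\,,
\end{equation*}
which is the first claim.
Next, $A_j\capa(w,w/(\delta\lambda))=a_jw^\alpha$ by \eqref{eqn:parameters}.
Lemma~\ref{thm:capacity} and the inequality $\max\{0,1-s\}^p\geq1-ps$ therefore give
\begin{equation*}
D\geq a_jw^\alpha\Big(1-p\,\frac{o(1)f_Q}{I(w)}\Big)\geq a_jw^\alpha-o(1)f_Q\,.
\end{equation*}
In the last step we used that $w^\alpha/I(w)$, a multiple of $w^{(1-p)/k}$, is bounded for $w\geq1/C$.
Together with \eqref{eqn:cellEnergy} this proves \eqref{eqn:cell}.

\emph{Step\,3.} We concentrate the flux on lines.
Let $\bar w_Q(t)=w_Q(t)$ if $(Q,t)$ is good and $\bar w_Q(t)=0$ otherwise, and set
\begin{equation*}
T_j=\sum_Q\bar w_Q\,\theta_j\,\hd^1\restr(\{y_Q\}\times\R)\,.
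\end{equation*}
This measure is finite, and its weights lie in $\{0\}\cup[1/C,H^k]$ almost everywhere.
Approximate the weights in $L^1$ by step functions with values in the same set, supported on finitely many lines.
This gives networks converging to $T_j$ in total variation, whose costs converge to $\sum_Q\int\tau(\bar w_Q,\theta_j)\,\d t$.
By \eqref{eqn:majorants} and \eqref{eqn:cell},
\begin{equation}\label{eqn:costT}
E^\tau[T_j]\leq(1+o(1))\int f_j\,\d x\,.
\end{equation}

Let $\pi:\R^k\to\R^k$ map each $Q'$ to $y_Q$ and be affine in each coordinate across the gaps.
The map $P(y,t)=(\pi(y),t)$ is $\frac1\nu$-Lipschitz, moves points by at most $\sqrt kH$, and satisfies $DP\,\theta_j=\theta_j$.
Let $\omega$ be a test field with $|\omega|\leq1$ and $|\d\omega|\leq\varepsilon$.
We pass from $\int\omega\cdot\sigma_j\,\d x$ to $\int\omega\cdot\d T_j$ in four moves.
\begin{itemize}
\item Replace the integrand by $\omega(P)\cdot DP\,\sigma_j$. By Lemma~\ref{thm:homotopy} and \eqref{eqn:pieces} the error is at most $C\|\div\sigma\|+(o(1)+C\varepsilon)\int f_j$.
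\item Replace $\sigma_j$ by $m\theta_j$. By \eqref{eqn:axial} the error is at most $\delta\int f_j$.
\item Discard the points with $y\notin\bigcup Q'$. By \eqref{eqn:buffer} the error is at most $k\delta\int f_j$.
\item Discard the pairs $(Q,t)$ which are not good. The error is at most $\delta\int f_j$.
\end{itemize}
Now sum over $j$ and set $T=\sum_jT_j$.
For $\Lambda$ large and $\varepsilon$ small, \eqref{eqn:pieces} and \eqref{eqn:costT} give
\begin{equation*}
E^\tau[T]\leq(1+\delta)F_1[\sigma]\,,\qquad\Big|\int\omega\cdot\d(\sigma-T)\Big|\leq(k+3)\delta F_1[\sigma]+C\|\div\sigma\|\,.
\end{equation*}
By \eqref{eqn:rescaling}, the assertion follows once $C\varepsilon\leq\delta$.
\end{proof}

From now on $\Lambda$ is fixed as in Lemma~\ref{thm:lower}.

\begin{lemma}[From networks to phase fields]\label{thm:upper}
Let $\rho$ be a smooth probability density supported in the unit ball, and let $\rho^\varepsilon=\varepsilon^{-d}\rho(\cdot/\varepsilon)$.
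The functions $s_j$ and a number $\varepsilon_1>0$ can be chosen such that the following holds.
Let $G$ be an adapted network with $j(e)\leq J$, $\frac1J\leq w_e\leq J$ and $\ell_e\leq J$ for all edges, and let $\varepsilon\leq\varepsilon_1$.
Then there is a field $\sigma$ with $\div\sigma=(\div\sigma_G)*\rho^\varepsilon$ and
\begin{equation*}
F_\varepsilon[\sigma]\leq(1+5\delta)C^*(G)+3\delta\sum_ew_e\ell_e+\delta\,,\qquad\F(\sigma-\sigma_G)\leq\delta\,.
\end{equation*}
\end{lemma}
\begin{proof}
\emph{Step\,1.} We construct the swirling profile.
Fix $j$ and use the coordinates $(y,t)$ from above. For small $r>0$ let
\begin{equation*}
v(y)=\frac{(-y_2,y_1,0,\dots,0)}{\max\{r,|(y_1,y_2)|\}}\in\theta_j^\perp\,,\qquad\psi=m_0\theta_j+s_j(m_0)\,v\,.
\end{equation*}
Here we use $k\geq2$.
Since $\div v=0$ and $v\cdot\nabla m_0=0$, the $t$-independent field $\psi$ is divergence-free.
Its flux is $w_0=\int m_0\,\d y\geq1$.

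We have $\psi(y)\in K_j$ unless $|(y_1,y_2)|<r$, and the support of $\psi$ has volume at most $2\delta/\lambda$.
So for $r$ small, independently of $\bar s$,
\begin{equation*}
\int c(\psi)\,\d y\leq b_jw_0+2\delta+\delta\leq(b_j+3\delta)w_0\,.
\end{equation*}
Furthermore $|\nabla\psi|\leq(1+s_j'(m_0)^2)^{1/2}|\nabla m_0|+\bar s|\nabla v|$.
By \eqref{eqn:slope} and the choice of $\lambda$ and $\kappa$,
\begin{equation*}
\kappa\int(1+s_j'(m_0)^2)^{p/2}|\nabla m_0|^p\,\d y\leq A_j(1+\delta)^\alpha\gamma(\delta/\lambda)+\delta a_j\leq\big((1+\delta)^2+\delta\big)a_j\,.
\end{equation*}
Hence we can fix $\bar s$ and the $s_j$ such that $\kappa\int|\nabla\psi|^p\,\d y\leq(1+5\delta)a_jw_0^\alpha$ for all $j\leq J$.
The dilated profile $\psi_w(y)=\psi((w_0/w)^{1/k}y)$ has flux $w$, and
\begin{equation}\label{eqn:profileCost}
\int\kappa|\nabla\psi_w|^p+c(\psi_w)\,\d y\leq(1+5\delta)g_j(w)+3\delta w\,.
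\end{equation}

\emph{Step\,2.} We treat a single edge, after dilating $G$ by $1/\varepsilon$.
From now on constants may depend on everything except $G$ and $\varepsilon$.
Let the edge have weight $w$ and run from $0$ to $\ell\theta_j$, where $\ell\leq J/\varepsilon$.
Let $h$ be smooth and nondecreasing with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$.
The function $w\rho-h'(t)\psi_w(y)\cdot\theta_j$ is uniformly bounded, has mean zero, and is supported in a fixed ball.
By Bogovski\u\i's theorem \cite{Bo}, it is the divergence of a field $X$ which is supported in that ball and uniformly bounded in $W^{1,2d}$, hence also in $L^\infty$. Set
\begin{equation*}
\sigma_e=\big(h(t)-h(t-\ell)\big)\psi_w(y)+X-X(\cdot-\ell\theta_j)\,.
\end{equation*}
Then $\div\sigma_e=w\rho-w\rho(\cdot-\ell\theta_j)$.

Let $R$ bound the radii of all profiles.
Apply Lemma~\ref{thm:homotopy} to the first summand of $\sigma_e$, with the map $P(y,t)=(\max\{0,1-R/|y|\}\,y,\,t)$.
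It shows that $\int\omega\cdot\sigma_e\,\d x$ differs from $w\int_0^\ell\omega(t\theta_j)\cdot\theta_j\,\d t$ by at most $C(1+\varepsilon\ell)\leq C$, whenever $|\omega|\leq1$ and $|\d\omega|\leq\varepsilon$.

\emph{Step\,3.} We add up the fields $\sigma_e$.
There are at most $J$ edges, and their directions are pairwise nonparallel elements of a fixed finite set.
So the overlaps of their supports, together with the end regions, have volume at most $C$.
Since $c$ is locally bounded, the energy of $\sum_e\sigma_e$ on this set is at most $C$.
Elsewhere the sum vanishes or equals a single profile, to which \eqref{eqn:profileCost} applies.
After the rescaling \eqref{eqn:rescaling}, the additional energy and the flat distance to $\sigma_G$ are both at most $C\varepsilon$.
\end{proof}

\begin{theorem}[Existence of phase field costs]\label{thm:existence}
For every $\alpha$-concave transport cost $\tau$ there are energies $E_n$ of the form \eqref{eqn:energy}, with lower semi-continuous and locally bounded $c_n$, which approximate $E^\tau$.
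They have the following further properties.
\begin{enumerate}
\item[(a)] For every source $\mu$,
\begin{equation*}
\inf\{E_n[\sigma]\mid\div\sigma=\mu*\rho_n\}\longrightarrow\inf\{E^\tau[\sigma]\mid\sigma\text{ mass flux},\ \div\sigma=\mu\}\,.
\end{equation*}
If $\sigma_n$ attain the infima on the left up to errors tending to zero, then $\F(\sigma_n-\sigma_{G_n})\to0$ for some networks $G_n$ forming a minimizing sequence on the right.
\item[(b)] Properties (i) and (ii) of Definition~\ref{def:approximation} hold for all mass fluxes $\sigma$ if the constraint on $\sigma_n$ is replaced by $\|\div\sigma_n\|\leq n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Carry out the construction with $J=n$ and $\delta=(n+1)^{-2}$.
Let $\varepsilon_n=\min\{\varepsilon_0,\varepsilon_1,\frac1n\}$, $E_n=F_{\varepsilon_n}$ and $\rho_n=\rho^{\varepsilon_n}$.

\emph{Step\,1.} We prove the lower bound.
Let $\F(\sigma_n-\sigma)\to0$ and $\|\div\sigma_n\|\leq n$ for large $n$. This covers the constraint $\div\sigma_n=\mu*\rho_n$.
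Along any subsequence of bounded energy, Lemma~\ref{thm:lower} gives $T_n$ with
\begin{equation}\label{eqn:rounded}
\F(T_n-\sigma_n)\to0\,,\qquad\limsup_n\big(E^\tau[T_n]-E_n[\sigma_n]\big)\leq0\,.
\end{equation}
Property (i) follows from the lower semi-continuity of $E^\tau$.

\emph{Step\,2.} We prove the upper bound.
Let $\sigma$ be a mass flux.
There are networks converging to $\sigma$ in the flat norm whose costs converge to $E^\tau[\sigma]$ (if this value is infinite, use the density of polyhedral chains \cite[4.1.23]{Fe}).
If $\div\sigma=\mu$ is a source, we may assume that they all have divergence $\mu$.
For finite energy this follows from Lemma~\ref{thm:source}, and otherwise it suffices to add an optimal transport plan.
By Lemma~\ref{thm:adapted} we can replace them by adapted networks $G_i$ with $\limsup_iC^*(G_i)\leq E^\tau[\sigma]$.
For fixed $i$, Lemma~\ref{thm:upper} applies to $G_i$ for all large $n$.
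A diagonal sequence in which $i$ grows sufficiently slowly proves (ii), both in its original form and in the form (b).

\emph{Step\,3.} We prove (a).
By (ii), the upper limit of the left-hand side is at most the right-hand side.
Conversely, let $\div\sigma_n=\mu*\rho_n$ with $E_n[\sigma_n]$ bounded.
By the definition of $E^\tau$, \eqref{eqn:rounded} remains true with networks $\tilde G_n$ and their costs in place of $T_n$ and $E^\tau[T_n]$. Moreover
\begin{equation*}
W(\div\sigma_{\tilde G_n}-\mu)\leq\F(\sigma_{\tilde G_n}-\sigma_n)+\varepsilon_n\|\mu\|\to0\,.
\end{equation*}
Lemma~\ref{thm:source} yields networks $G_n$ with divergence $\mu$, $\F(\sigma_{G_n}-\sigma_n)\to0$ and $\limsup_n(C^\tau(G_n)-E_n[\sigma_n])\leq0$.
Both claims follow.
\end{proof}

\section{Obtainable transport costs}\label{sec:obtainable}

We now show that Theorem~\ref{thm:existence} exhausts the ansatz \eqref{eqn:energy}.

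\begin{theorem}[Characterization of obtainable costs]\label{thm:necessity}
Let $\tau$ be an effective transport cost. Problem~\ref{pbm:main} has a solution if and only if $\tau$ is $\alpha$-concave.
\end{theorem}
\begin{proof}
Only the necessity remains to be shown. Let $E_n$ approximate $E^\tau$.
Fix orthogonal directions $\theta,\theta'$. Let $\Sigma$ be the unit flux around a rectangle with sides $\theta$ and $\ell\theta'$.
Since $\tau$ is effective,
\begin{equation*}
t(w):=E^\tau[w\Sigma]=2\tau(w,\theta)+2\ell\,\tau(w,\theta')\,.
\end{equation*}
Fix $w>0$ and take a divergence-free recovery sequence $\sigma_n$ for $w\Sigma$.
Along a subsequence, its gradient and potential energies converge to numbers $D,P\geq0$ with $D+P=t(w)$.

For $s>0$ the fields $\sigma_n(\cdot/s)$ are again divergence-free.
They converge in the flat norm to the flux of weight $s^kw$ around the rectangle dilated by $s$.
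Property (i) yields $s\,t(s^kw)\leq s^{d-p}D+s^dP$, that is,
\begin{equation*}
t(\hat w)\leq D\Big(\frac{\hat w}w\Big)^\alpha+P\,\frac{\hat w}w\qquad\text{for all }\hat w>0\,,
\end{equation*}
with equality for $\hat w=w$.
Since $w$ was arbitrary, $w^{-\alpha}t(w)$ is concave in $w^{1-\alpha}$.
This property persists in the limit $\ell\to0$.
\end{proof}

\begin{remark}[The plane]
For $d=2$ and $p=2$ the same argument only shows that $\tau$ is an infimum of functions $a/w+bw$, which is weaker than concavity.
Radial potentials induce concave costs \cite{Wi}.
We do not know whether other potentials can produce a nonconcave cost in the plane.
\end{remark}

\section{Optimal profiles for radial phase field costs}\label{sec:profiles}

In the last two sections $d=3$ and $p=2$, and the potential is radial.
As in \cite{Wi,MP}, a Borel function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$ induces the cost
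\begin{equation}\label{eqn:cellProblem}
\tau_c(w)=\inf\left\{\int_{\R^2}\frac12|\nabla\psi|^2+c(\psi)\,\d y\,\middle|\,\psi\in H^1(\R^2),\ \psi\geq0,\ \int_{\R^2}\psi\,\d y=w\right\}.
\end{equation}
We ask whether $c$ can be recovered from $\tau_c$.
The profile equation now contains a friction term, so the first integral behind the deconvolution in \cite{Wi} is lost.
A concavity property of the profiles will replace it.

\begin{definition}[Regular phase field cost]
A continuous $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$ is \emph{regular} if it is of class $C^3$ on $(0,\infty)$ with $c'>0$, $c''<0$ and $c'''\geq0$, and if $c'(0+)=\infty$ and $\int_0^1c(\phi)/\phi\,\d\phi<\infty$.
\end{definition}

Examples are the powers $\phi^\beta$, $0<\beta<1$, and their positive linear combinations.
By scaling, $\phi^\beta$ induces a multiple of $w^{2/(3-\beta)}$, which covers all exponents in $(\frac23,1)$.
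In this section $c$ is regular, and \emph{profile} means a radial nonincreasing minimizer of \eqref{eqn:cellProblem}.

\begin{lemma}[Shape of the profiles]\label{thm:profile}
For each $w>0$ a profile exists.
Every profile $\psi$ has compact support and a finite height $M=\psi(0)$, and it is strictly decreasing where it is positive.
The function $q:(0,M]\to(0,\infty)$ defined by $q(\psi(r))=|\psi'(r)|/r$ is continuous and concave, with $q'\geq|c''(M)|/4$.
\end{lemma}
\begin{proof}
\emph{Step\,1.} We prove existence.
By the P\'olya--Szeg\H o inequality there is a minimizing sequence of radial nonincreasing functions $\psi_n$.
It is bounded in $H^1$ by Nash's inequality.
We have $\psi_n(r)\leq w/(\pi r^2)$ and $\int_{\{\psi_n<s\}}\psi_n\leq\frac s{c(s)}\int c(\psi_n)$, where $s/c(s)\to0$ as $s\to0$.
So no mass escapes to infinity.
A subsequence converges weakly in $H^1$ and strongly in $L^1$, and its limit is a profile by lower semi-continuity.

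\emph{Step\,2.} We derive the optimality conditions.
Let $\psi$ be positive exactly for $r<R\leq\infty$.
Variations supported in $B_R$ yield a multiplier $t$ with
\begin{equation*}
-\Delta\psi=f(\psi)\quad\text{in }B_R\,,\qquad\text{where }U(\phi)=c(\phi)-t\phi\ \text{ and }\ f=-U'\,.
\end{equation*}
The right-hand side is locally bounded in $B_R$, so $\psi$ is bounded and of class $C^2$ there.
The function $f$ is strictly increasing and concave.

The functional $\int\frac12|\nabla\psi|^2+U(\psi)$ is also stationary under compactly supported deformations of the domain, since the mass can be restored by a variation inside $B_R$.
For $e=\frac12|\psi'|^2-U(\psi)$, radial deformations give $(re)'=-\frac12|\psi'|^2-U(\psi)$ in the sense of distributions on $(0,\infty)$.
As $re$ is integrable, it follows that
\begin{equation}\label{eqn:friction}
e(r)=\int_r^\infty\frac{|\psi'(s)|^2}s\,\d s\geq0\,,\qquad(r^2e)'=-2rU(\psi)\,.
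\end{equation}
For small $\phi$ we have $U(\phi)\geq\phi$. Thus $|\psi'|\geq\sqrt{2\psi}$ where $\psi$ is small, and $R<\infty$.
Integrating the second identity gives
\begin{equation}\label{eqn:Pohozaev}
\int_{\R^2}U(\psi)\,\d y=0\,,\qquad\text{that is,}\qquad t=\frac1w\int_{\R^2}c(\psi)\,\d y\,.
\end{equation}

\emph{Step\,3.} We prove the concavity.
Regard $\psi$ and $q=|\psi'|/r$ as functions of $x=r^2/2\in[0,R^2/2)$. Then
\begin{equation*}
\psi_x=-q\,,\qquad2xq(x)=\int_0^xf(\psi)\,\d\tilde x\,,\qquad\text{so that}\qquad q(x)=\frac12\int_0^1f(\psi(sx))\,\d s\,.
\end{equation*}
The function $2xq$ is concave, nonnegative and not identically zero. Hence $q>0$, also at $x=0$.
The last formula shows that $q$ is of class $C^2$ up to $x=0$.

Let $n=-q_x/q$, which is the derivative of $q$ with respect to $\phi=\psi(x)$.
Differentiating $2xq_x+2q=f(\psi)$ gives
\begin{equation*}
2xn_x+4n=G\quad\text{for }G=f'(\psi)+2xn^2\,,\qquad\text{hence}\qquad n(x)=\frac12\int_0^1s\,G(sx)\,\d s\,.
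\end{equation*}
In particular $n>0$ and $n(0)=|c''(M)|/4$.
Since $f'(\psi)$ is nondecreasing in $x$, we have $G_x\geq2n^2+4xnn_x$.
The formula $n_x(x)=\frac12\int_0^1s^2G_x(sx)\,\d s$ now shows that $n_x(0)>0$ and that $n_x$ cannot have a first zero.
So $n$ increases in $x$ and therefore decreases in $\phi$.
\end{proof}

\begin{lemma}[All heights occur]\label{thm:heights}
If $\tau_c$ is differentiable on $(0,\infty)$, then every $M>0$ is the height of a profile.
\end{lemma}
\begin{proof}
\emph{Step\,1.} We show that the profile of mass $w$ is unique, adapting the separation technique of Peletier and Serrin \cite{PS}.
Dilating a profile $\psi$ gives $\tau_c(sw)\leq\int\frac12|\nabla\psi|^2+s\int c(\psi)$, with equality at $s=1$.
By \eqref{eqn:Pohozaev}, $t=\tau_c'(w)$.
So two profiles $\psi_1\neq\psi_2$ of mass $w$ would solve the same equation.
Also by \eqref{eqn:Pohozaev}, the strictly concave function $U$ has a zero $\phi_1>0$ below both heights.
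We have $U>0$ on $(0,\phi_1)$ and $f>0$ on $[\phi_1,\infty)$.

The two graphs cannot meet at a level $\phi_0\geq\phi_1$.
If they meet at $r=0$, they coincide by uniqueness for the initial value problem.
If they meet at $r_0>0$, then $\psi_i-\phi_0$ are positive solutions of $-\Delta u=f(\phi_0+u)$ in $B_{r_0}$ with zero boundary values.
Since $f(\phi_0+u)/u$ is strictly decreasing, such a solution is unique by the theorem of Brezis and Oswald \cite{BO}. Again $\psi_1=\psi_2$.

Now regard the radii $r_i$, the slopes $v_i=|\psi_i'|$ and the quantities $e_i$ as functions of the level $\phi$.
By \eqref{eqn:friction},
\begin{equation}\label{eqn:hodograph}
v_i=\sqrt{2(U+e_i)}\,,\quad r_i'=-\frac1{v_i}\,,\quad e_i'=\frac{v_i}{r_i}\,,\quad e_i(0)=0\,,\quad r_i^2e_i=2\int_0^\phi\frac{r_iU}{v_i}\,\d\tilde\phi\,.
\end{equation}
For small $\phi$ the functions $U$ and $v_i$ increase and $U\geq\phi$.
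Hence $e_i\leq C\phi v_i$ and $\sqrt U\leq v_i\leq C\sqrt U$ there.
Note also that $v_1-v_2=2(e_1-e_2)/(v_1+v_2)$.

Suppose first that $r_1(0)=r_2(0)$, and let $\Delta(\phi)=\max_{[0,\phi]}|r_1-r_2|$.
For small $\phi$ we have $|e_1'-e_2'|\leq C\phi^{-1/2}|e_1-e_2|+C\sqrt U\Delta$.
Gronwall's lemma gives $|e_1-e_2|\leq C\phi\sqrt U\Delta$, and so $|r_1'-r_2'|\leq CU^{-3/2}|e_1-e_2|\leq C\Delta$.
Thus $\Delta=0$ near $0$, which implies $\psi_1=\psi_2$.

Suppose next that $r_1(0)<r_2(0)$.
The masses agree, so there is a lowest level $\phi_0>0$ with $r_1(\phi_0)=r_2(\phi_0)$, and we know $\phi_0<\phi_1$.
On $(0,\phi_0)$,
\begin{equation*}
(e_1-e_2)'\geq\frac{v_1-v_2}{r_1}=\frac2{r_1(v_1+v_2)}(e_1-e_2)\,,
\end{equation*}
with an integrable coefficient.
Hence $e_1\geq e_2$ and $v_1\geq v_2$ on $(0,\phi_0]$.
But then the last identity in \eqref{eqn:hodograph} gives $e_1(\phi_0)<e_2(\phi_0)$, a contradiction.

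\emph{Step\,2.} We show that the height $M(w)$ is continuous.
Let $w_n\to w>0$.
By the compactness argument of Lemma~\ref{thm:profile} and by uniqueness, the profiles converge in $L^1$ to the profile of mass $w$.
Being radially nonincreasing, they are bounded away from zero near the origin.
Their multipliers are bounded by \eqref{eqn:Pohozaev}.
Thus their Laplacians are uniformly bounded near the origin, and elliptic estimates give $M(w_n)\to M(w)$.

\emph{Step\,3.} We determine the range of $M$.
Lemma~\ref{thm:profile} gives $q(M)\phi/M\leq q(\phi)\leq q(M)$ and $q(\phi)\geq|c''(M)|\phi/4$.
With $x(\phi)=\int_\phi^M\d\tilde\phi/q\geq(M-\phi)/q(M)$ we obtain
\begin{equation*}
\tau_c(w)\geq\int\frac12|\nabla\psi|^2\,\d y=2\pi\int_0^Mxq\,\d\phi\geq\frac\pi3M^2\,,\qquad
w=2\pi\int_0^M\frac\phi q\,\d\phi\leq\frac{8\pi M}{|c''(M)|}\,.
\end{equation*}
Small multiples of a fixed bump show that $\tau_c(w)\to0$ as $w\to0$, so $M(w)\to0$.
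The second inequality shows that $M(w)\to\infty$ as $w\to\infty$.
The intermediate value theorem concludes the proof.
\end{proof}

\section{Identification of radial phase field costs via a linear program}\label{sec:LP}

For given $\tau$, the condition $\tau_{\tilde c}\geq\tau$ is the family of linear inequalities
\begin{equation*}
\int_{\R^2}\tilde c(\psi)\,\d y\geq\tau\Big(\int_{\R^2}\psi\,\d y\Big)-\frac12\int_{\R^2}|\nabla\psi|^2\,\d y\qquad\text{for all }0\leq\psi\in H^1\cap L^1(\R^2)\,.
\end{equation*}
Thus the right-hand side of \eqref{eqn:LP} is a linear program whose only datum is the transport cost.
The proof below starts by testing one energy with the minimizers of the other, as in the Hohenberg--Kohn argument \cite{HK}.

\begin{theorem}[Linear program, uniqueness and stability]\label{thm:LP}
Let $c$ be regular and let $\tau_c$ be differentiable on $(0,\infty)$.
Then \eqref{eqn:LP} holds, where $\tilde c$ ranges over all nonnegative Borel functions with $\tilde c(0)=0$.
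If $c_1,c_2$ both satisfy these hypotheses and $L^{-1}\tau_{c_2}\leq\tau_{c_1}\leq L\tau_{c_2}$ for some $L\geq1$, then
\begin{equation*}
L^{-3/2}\int_0^M\frac{c_2(\phi)}\phi\,\d\phi\leq\int_0^M\frac{c_1(\phi)}\phi\,\d\phi\leq L^{3/2}\int_0^M\frac{c_2(\phi)}\phi\,\d\phi\qquad\text{for all }M>0\,.
\end{equation*}
In particular, $\tau_{c_1}=\tau_{c_2}$ implies $c_1=c_2$.
\end{theorem}
\begin{proof}
Let $\tau_{\tilde c}\geq\tau_c$ and set $Z(\phi)=\int_0^\phi(\tilde c(s)-c(s))/s\,\d s$.
Assume that $Z(M_0)<0$ for some $M_0$.
Then $Z$ is absolutely continuous on $[0,M_0]$ with $Z(0)=0$.
Let $M>0$ be its smallest minimum point in this interval.

By Lemma~\ref{thm:heights} there is a profile $\psi$ for $c$ of height $M$, say of mass $w$.
Since its function $q$ is concave and positive, $g(\phi)=\phi/q(\phi)$ is continuous, positive and nondecreasing on $(0,M]$.
Using $\psi$ as a competitor for $\tau_{\tilde c}(w)$ and integrating by parts, we find
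\begin{equation*}
0\leq\frac1{2\pi}\int_{\R^2}(\tilde c-c)(\psi)\,\d y=\int_0^MZ'g\,\d\phi=Z(M)g(0+)+\int_{(0,M)}\big(Z(M)-Z(\phi)\big)\,\d g(\phi)\,.
\end{equation*}
We have $Z(M)<0$, $Z(M)<Z(\phi)$ for $\phi<M$, and $g(0+)+\int_{(0,M)}\d g=g(M)>0$.
So the right-hand side is negative, a contradiction.
Since $c$ itself is feasible, \eqref{eqn:LP} follows.

For the stability estimate let $s=\sqrt L$ and $\tilde c(\phi)=s^3c_2(\phi/s)$.
The mass-preserving substitution $\psi\mapsto s\psi(\sqrt s\,\cdot)$ shows $\tau_{\tilde c}=s^2\tau_{c_2}\geq\tau_{c_1}$.
Applying \eqref{eqn:LP} to $c_1$ gives
\begin{equation*}
\int_0^M\frac{c_1(\phi)}\phi\,\d\phi\leq s^3\int_0^{M/s}\frac{c_2(\phi)}\phi\,\d\phi\leq L^{3/2}\int_0^M\frac{c_2(\phi)}\phi\,\d\phi\,.
\end{equation*}
The other inequality follows by symmetry.
\end{proof}

\begin{remark}[Scope of the identification]
In particular, the power potentials of \cite{OS} are the only regular potentials that induce the costs $w^\gamma$, $\frac23<\gamma<1$, in three dimensions.
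Theorem~\ref{thm:LP} recovers a regular potential when one exists; it does not assert that one exists.
Differentiability of the cost is also the relevant hypothesis in the plane, where \cite{Wi} gives two different potentials for one cost with a kink.
\end{remark}

\end{document}
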